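# A SAMPLING THEOREM FOR q-LEVEL SIGNALS: THE CRITICAL RATE OF CONTINUOUS SAMPLERS IS 2 − 2/q TIMES THE RATE OF INNOVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study signals that switch among $q$ known levels at arbitrary instants. Their rate of innovation $\rho$ is the average number of transitions per unit of time. Bilevel signals can be sampled at any rate above $\rho$, and we show that this is special to two levels. A continuous time-invariant sampler, linear or not, needs at least $(2-2/q)\rho$ real samples per unit of time to distinguish all such signals. Every higher rate is achieved by a filter bank acting on the indicators of the levels, with no separation assumed between transitions. For finite length signals, we find the least number of continuous samples to within one. If three or more levels are real amplitudes, and the waveform itself is filtered with Schwartz kernels or B-splines, the rate $2\rho$ is necessary. All results concern exact recovery from noiseless samples.

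## 1. INTRODUCTION

Vetterli, Marziliano and Blu [1, 2] showed that certain nonbandlimited signals are determined by about one sample per degree of freedom. Their simplest example is the bilevel signal. A general piecewise constant signal costs two samples per transition, one for the instant and one for the new level. When the levels are known to be 0 and 1, one sample per transition is enough. This has been extended to positive causal kernels [3], and it is closely related to the Markov moment problem [4, 5].

Suppose now that there are $q$ known levels, as in a modulated waveform with free switching times. The transition instants are still the only continuous parameters. Writing $x_c(t)$ for the indicator of level $c$, a bank of $N$ filters sampled with period $T$ gives

$$y_l[n]=\sum_{c=1}^q\langle x_c(t),\varphi_{l,c}(t-nT)\rangle,\qquad l=0,\dots,N-1. \tag{1}$$

How small can the sampling rate $N/T$ be if every signal is to be recovered? Does it help to replace (1) by a nonlinear device?

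To our knowledge, for fixed $q\ge3$ the answer was only known to lie between one and two samples per transition. The upper bound treats the levels as unknown [1, 2], and the lower bound counts parameters, as in [6]. The bounds for unions of subspaces [7] do not apply, since the amplitudes are fixed.

We show that, for continuous samplers, the answer is asymptotically $2-2/q$ samples per transition. The number has a simple interpretation. Each transition is a jump of two indicators, and since the indicators add up to one, the busiest of them is redundant. The difficulty is that a fixed sampler does not know which indicator is the busiest, or how the jumps are shared among the others.

After the definitions, we treat finite length signals and then infinite streams. In both cases we also show that filtering a real waveform with the usual kernels loses essentially the whole gain as soon as there are three levels. We end with periodic three-phase signals with $K$ transitions, for which one explicit kernel and $\lfloor 2K/3\rfloor+1$ uniform complex samples suffice.

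## 2. DEFINITIONS

Throughout, $q\ge2$, and functions that agree almost everywhere are identified.

**Definition 1** *A $q$-level signal is a piecewise constant function $x$ with values in $\{1,\dots,q\}$ and finitely many transitions in each bounded interval. We write $X(q,K)$ for the set of such signals on $[0,1]$ with at most $K$ transitions. A mixture is a tuple $p=(p_1,\dots,p_q)$ of nonnegative measurable functions with sum 1.*

The indicators of a signal form a mixture, and (1) makes sense for any mixture. The next definition is that of [1], with an upper limit in place of the limit.

**Definition 2** *Let $C_x[a,b]$ count the transitions of $x$ in $[a,b]$. The rate of innovation of a $q$-level signal on $\mathbb R$ is*

$$\rho(x)=\limsup_{r\to\infty}\frac{C_x[-r,r]}{2r}.$$

**Definition 3** *A continuous sampler with $N$ outputs is a map $S$ from signals to $\mathbb R^N$ that is continuous for convergence in measure on bounded intervals. On $X(q,K)$, the samples are $S(x)$. On $\mathbb R$, with sampling period $T$, they are $y[n]=S(x(\cdot+nT))$, $n\in\mathbb Z$, and the sampling rate is $N/T$.*

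A filter bank (1) with real integrable kernels is a continuous sampler. If the levels are represented by affinely independent vectors, such as three complex phases, then (1) is linear filtering of the waveform, up to known constants.

If the levels are distinct real amplitudes $a_1,\dots,a_q$, then (1) amounts to filtering the first $q-1$ powers of the waveform. Filtering only the waveform, as in [1], is the special case $\varphi_{l,c}=a_c\varphi_l$. We call this an *amplitude sampler*.

**Example 1** *One transition.* The constant signals are $q$ points of $X(q,1)$, and moving a transition across $[0,1]$ joins any two of them by an arc. Thus $X(5,1)$ contains the complete graph on five vertices, which is not planar. Three continuous samples are needed for one degree of freedom.

## 3. FINITE LENGTH MULTILEVEL SIGNALS

We first derive the lower bound and then construct kernels that match it. Both will be reused for infinite streams.

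### 3.1. Continuous Samplers

We use the Borsuk–Ulam theorem [8]: a continuous odd map from the unit sphere of a $D$-dimensional normed space to $\mathbb R^{D-1}$ has a zero. The device of appending a distance function to the map is taken from the constraint method of [9].

Let $S:X(q,K)\to\mathbb R^N$ be continuous. Split the indices $1,\dots,2K+3$ into

$$m=\lceil(2K+3)/q\rceil$$

consecutive groups of at most $q$ indices. Give each index $i$ a level $c(i)$, using distinct levels within each group.

Let $\Delta$ be the simplex of nonnegative vectors in $\mathbb R^{2K+3}$ with sum 1. For $v\in\Delta$, let $x^v$ be the signal that stays at level $c(1)$ for a time $v_1$, then at level $c(2)$ for a time $v_2$, and so on. It depends continuously on $v$.

Let $\Sigma\subset\Delta$ be the closed set of vectors with at most $K+1$ nonzero entries. For $v\in\Sigma$ we have $x^v\in X(q,K)$. By Tietze's theorem, $v\mapsto S(x^v)$ extends from $\Sigma$ to a continuous map $\tilde S:\Delta\to\mathbb R^N$.

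Now let $U\subset\mathbb R^{2K+3}$ consist of the vectors whose entries sum to zero within each group. Its dimension is $2K+3-m$. If $u\in U$ and $\|u\|_1=2$, then the positive and negative parts $u^+,u^-$ both lie in $\Delta$. The map

$$u\mapsto\big(\tilde S(u^+)-\tilde S(u^-),\ \operatorname{dist}(u^+,\Sigma)-\operatorname{dist}(u^-,\Sigma)\big)\in\mathbb R^{N+1} \tag{2}$$

is continuous and odd. If $N\le 2K+1-m$, it has a zero $u$.

The supports of $u^+$ and $u^-$ are disjoint, so one of them has at most $K+1$ elements. That vector lies in $\Sigma$, and the last coordinate of (2) forces the other into $\Sigma$ too. Hence $x^{u^+}$ and $x^{u^-}$ belong to $X(q,K)$ and have the same samples.

Finally, each group occupies the same time interval in both signals, because its entries sum to zero. On that interval the two signals use disjoint sets of levels. They therefore differ almost everywhere, and we have proved the following.

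**Theorem 1** *A continuous sampler that distinguishes all signals in $X(q,K)$ has*

$$N\ \ge\ 2K+2-\left\lceil\frac{2K+3}{q}\right\rceil. \tag{3}$$

When $q\ge2K+3$ there is a single group, and the argument reduces to the van Kampen–Flores theorem [8]. Our interest is in fixed $q$ and large $K$.

### 3.2. Gaussian Kernels

For a real $d\in L^1[0,1]$, let $b(d)$ be the least number of intervals into which $[0,1]$ can be cut so that $d\ge0$ or $d\le0$ on each. We set $b(0)=0$ and write $m_k(d)=\int_0^1t^kd(t)\,dt$.

The first $b(d)$ moments control all the others. Bounds of this form are known as Taylor domination [10]. We give a version that also applies on the circle.

**Lemma 1** *Let $\nu$ be a complex measure on the closed unit disc, and let $z_1,\dots,z_{b-1}$ lie in that disc, $b\ge1$. Suppose that $\prod_{l<b}(z-z_l)\,d\nu$ is a constant multiple of a positive measure. Then, for all $k\ge0$,*

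$$\Big|\int z^kd\nu\Big|\le3^kM,\qquad M=\max_{0\le i<b}\Big|\int z^id\nu\Big|.$$

*Proof.* We may assume $k\ge b$. With $\omega_i(z)=\prod_{l\le i}(z-z_l)$, Newton's interpolation formula reads

$$z^k=\sum_{i=0}^{b-2}h_{k-i}(z_1,\dots,z_{i+1})\,\omega_i(z)+h_{k-b+1}(z_1,\dots,z_{b-1},z)\,\omega_{b-1}(z),$$

where $h_r$ is the sum of all monomials of degree $r$. The factor in front of $\omega_i$ has modulus at most $\binom ki$. Expanding $\omega_i$ gives $|\int\omega_i\,d\nu|\le2^iM$. By hypothesis, $\int|\omega_{b-1}|\,d|\nu|=|\int\omega_{b-1}\,d\nu|$. The total is at most $\sum_i\binom ki2^iM=3^kM$. ∎

In a minimal cut the signs of $d$ alternate. Taking the cut points as the $z_l$, we obtain

$$|m_k(d)|\le3^k\max_{i<b(d)}|m_i(d)|\qquad\text{if }1\le b(d)<\infty. \tag{4}$$

Wide Gaussians are known to behave like polynomials [11]. Together with (4), this will reduce the sampling problem to finitely many linear ones.

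Fix $N\ge1$ and let $g(s)=e^{-s^2/2}$. For a bounded real array $P=(P_{c,i})$, $1\le c\le q$, $i\ge0$, put

$$Y_P(s)=\sum_{c,i}P_{c,i}\,\frac{g^{(i)}(c-s)}{i!}.$$

The series converges absolutely because $g$ is entire. The function $g^{(i)}(c-s)$ equals $e^{-s^2/2}e^{cs}$ times a polynomial of degree exactly $i$. These functions are linearly independent, so $P\mapsto Y_P$ is injective on finitely supported arrays.

Choose a level $c_*$ and integers $b_c\ge0$, $c\ne c_*$, with sum $D\le N$. They define the $D$-dimensional space

$$V=\Big\{P:\ \sum_cP_{c,i}=0\text{ for all }i,\quad P_{c,i}=0\text{ for }c\ne c_*,\ i\ge b_c\Big\}.$$

There are finitely many such spaces. For each nonzero one, the functions $Y_P$ attached to a basis are analytic and independent, so their Wronskian $W$ is not identically zero. Pick $s_0$ at which none of these Wronskians vanishes.

The determinant of the same functions at $s_0,s_0+h,\dots,s_0+(D-1)h$ is $h^{D(D-1)/2}(W(s_0)+o(1))$ as $h\to0$. Hence, for some fixed $h>0$, the map

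$$AP=\big(Y_P(s_0+lh)\big)_{l=0}^{N-1}$$

is injective on every $V$. In supremum norms, there are then constants $\gamma,\Gamma>0$ with $\|AP\|\ge\gamma\|P\|$ on every $V$, and $\|AP\|\le\Gamma\|P\|$ for all bounded arrays. Take

$$0<\varepsilon<\min\Big(\frac13,\frac{\gamma}{q3^N\Gamma}\Big),\qquad g_{l,c}(t)=g(\varepsilon t+c-s_0-lh). \tag{5}$$

Suppose that real functions $d_1,\dots,d_q\in L^1[0,1]$ satisfy

$$\sum_cd_c=0,\qquad\sum_c\int_0^1d_c(t)\,g_{l,c}(t)\,dt=0\quad(0\le l<N), \tag{6}$$

and that $\sum_{c\ne c_*}b(d_c)\le N$ for some $c_*$. Put $b_c=b(d_c)$ and $P_{c,i}=\varepsilon^im_i(d_c)$. Expanding $g_{l,c}$ in powers of $t$ shows that $AP=0$.

Let $P^\circ\in V$ be the array that agrees with $P$ for $c\ne c_*$ and $i<b_c$. For $c\ne c_*$ and $i\ge b_c\ge1$, inequality (4) gives

$$|P_{c,i}|\le(3\varepsilon)^i\varepsilon^{1-b_c}\|P^\circ\|\le3^N\varepsilon\|P^\circ\|.$$

Rows with $b_c=0$ vanish, and in both arrays row $c_*$ is minus the sum of the others. Therefore

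$$\gamma\|P^\circ\|\le\|A(P^\circ-P)\|\le\Gamma q3^N\varepsilon\|P^\circ\|.$$

By (5), $P^\circ=0$, and hence $P=0$. All moments of all the $d_c$ vanish, so the $d_c$ are zero. We record this in contrapositive form.

**Proposition 1** *If $d_1,\dots,d_q$ satisfy (6) and are not all zero, then $\sum_{c\ne c_*}b(d_c)\ge N+1$ for every level $c_*$.*

Now let $x,x'\in X(q,K)$ and $d_c=x_c-x'_c$. If $d_c\neq0$, choose in each interval of a minimal cut a point, other than a transition, where $d_c\ne0$. The signs at these points alternate.

Two positive points are separated by a negative one, where $x\ne c$. They therefore lie in different pieces of $x$ at level $c$. Likewise, the negative points lie in different pieces of $x'$ at level $c$. Summing over $c$ gives

$$\sum_cb(d_c)\le2K+2.$$

If instead $d_c=x_c-p_c$ for a mixture $p$, then $d_c\ge0$ where $x=c$ and $d_c\le0$ elsewhere. So $b(d_c)$ exceeds the number of jumps of $x_c$ by at most one, and $\sum_cb(d_c)\le2K+q$.

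In both cases, take $c_*$ with the largest $b(d_c)$. Removing it removes at least a fraction $1/q$ of the sum, and Proposition 1 yields the sampling theorem.

**Theorem 2** *Let*

$$N=2K+2-\left\lceil\frac{2K+2}{q}\right\rceil. \tag{7}$$

*With the parameters of (5), put $\varphi_c(t)=g(\varepsilon t+c-s_0)$ and $T=h/\varepsilon$. Then the $N$ uniform samples*

$$y[l]=\sum_c\langle x_c(t),\varphi_c(t-lT)\rangle,\qquad l=0,\dots,N-1,$$

*distinguish all signals in $X(q,K)$. If $N$ is increased to $\lfloor(2-2/q)K\rfloor+q-1$, each such signal is the only mixture with its samples.*

The numbers (3) and (7) are equal unless $q$ divides $2K+2$, in which case they differ by one. For example, with $q=3$ and $K=30$, exactly 41 continuous samples are needed. The last statement of the theorem makes reconstruction a convex feasibility problem: find a mixture that has the given samples.

### 3.3. Real Amplitudes

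Consider an amplitude sampler on $X(q,K)$, $q\ge3$, with real kernels $\varphi_0,\dots,\varphi_{N-1}\in L^1[0,1]$, and suppose that $N\le2K-3$. We construct two signals with equal samples by a weighted form of the Hobby–Rice argument [12]. Pick amplitudes $\alpha<\mu<\beta$ from the alphabet, and put $A=\beta-\mu$ and $B=\mu-\alpha$.

Assume first that the kernels are $C^\infty$ on a common open interval. Pass to a subinterval on which their span has the least possible dimension $D\le N$. A basis $f_1,\dots,f_D$ is then independent on every smaller interval.

Its Wronskian is not identically zero, since an identically zero Wronskian forces dependence on some subinterval. On a short interval $I$ around a point where the Wronskian is nonzero, $\det[f_l(t_k)]$ has a constant nonzero sign for $t_1<\dots<t_D$. If $D=0$, any subinterval $I$ will do.

Let $r=\lceil(D+1)/2\rceil$, so that $r\le K-1$. Define weights $w_1,\dots,w_{D+1}$ as follows:

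- for $i\le r$, take $w_i=A$ if $i$ is odd and $w_i=B$ if $i$ is even;
- for $i>r$, take $w_i=B$ if $i$ is odd and $w_i=A$ if $i$ is even.

Given $u\in\mathbb R^{D+1}$ with $\|u\|_1=1$, cut $I$ into consecutive intervals of lengths $|u_i||I|$. Let $d_u=w_i\operatorname{sign}u_i$ on the $i$th interval, and $d_u=0$ outside $I$. The map $u\mapsto(\langle d_u,f_l\rangle)_l$ is continuous and odd, so it vanishes at some $u$.

The entries of this $u$ are nonzero and alternate in sign. Otherwise $I$ could be cut into exactly $D$ consecutive intervals $I_k$, on each of which $d_u$ has one strict sign. Then

$$\det\Big[\int_{I_k}d_uf_l\Big]=\int_{I_1\times\dots\times I_D}\det[f_l(t_k)]\prod_kd_u(t_k)\,dt\ne0,$$

although the rows of this matrix sum to zero. Replacing $u$ by $-u$ if necessary, we may assume $u_1>0$.

Let one waveform equal $\mu+d_u$ on the first $r$ intervals and $\mu$ elsewhere. Let the other equal $\mu-d_u$ on the remaining intervals and $\mu$ elsewhere. Both take values in $\{\alpha,\mu,\beta\}$ and have at most $r+1\le K$ transitions. Their difference is $d_u$, whose samples are zero.

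If $A=B$, the signs need not alternate. The construction then works with $I=[0,1]$ and the $N$ kernels themselves, without any smoothness. Thus we have

**Proposition 2** *Let $q\ge3$. Suppose that the kernels of an amplitude sampler are $C^\infty$ on a common open subinterval, or that three of the amplitudes are equally spaced. If the sampler distinguishes all signals in $X(q,K)$, then $N\ge2K-2$.*

This covers the sinc, Gaussian and spline kernels of [1]. By (4), $2K+1$ moments determine a piecewise constant signal with $K$ transitions even when its levels are unknown. Knowing the levels thus saves these samplers at most three samples.

## 4. INFINITE MULTILEVEL STREAMS

Definition 2 controls only the average number of transitions, so a given window may contain arbitrarily many. We therefore cannot apply Theorem 2 window by window. We first filter the indicators with $\operatorname{sech}t=1/\cosh t$, and apply Proposition 1 to the result.

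### 4.1. Zeros of a Filtered Signal

This filter does not increase the total number of sign changes [13]. We need a version of that fact for densities. Related zero counts for shift-invariant spaces are obtained in [14] from Jensen's formula. For a set $E\subset\mathbb R$, write $n_E(r)$ for the number of its points in $[-r,r]$.

**Lemma 2** *Let $d:\mathbb R\to[-1,1]$ be measurable and nonzero. Let $E$ be a locally finite set such that $d$ is alternately $\ge0$ and $\le0$ on the successive intervals of $\mathbb R\setminus E$. Let $Z$ be a set of real zeros of $d*\operatorname{sech}$. If $n_E(r)$ and $n_Z(r)$ are $O(r)$ as $r\to\infty$, then*

$$\limsup_{R\to\infty}\frac1{R^2}\int_0^R\big(n_Z(r)-n_E(r)\big)\,dr\le0.$$

*Proof.* Suppose that the integral is at least $\delta R^2$ for some $\delta>0$ and arbitrarily large $R$. Fix a compact interval $J$, disjoint from $E$, with $\int_J|d|>0$.

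Let $H$ be continuous and piecewise linear, with odd integer slopes, $H(0)=0$, and

$$H''=2\sum_{u\in E}\delta_u-2\sum_{z\in Z}\delta_z,$$

where $\delta_u$ is the Dirac at $u$. For the chosen values of $R$,

$$H(R)+H(-R)=2\int_0^R(n_E-n_Z)\,dr\le-2\delta R^2.$$

Add an even integer multiple of $t$ to $H$, depending on $R$, so that $|H(R)-H(-R)|\le2R$. Then $H(\pm R)\le-\delta R^2+R$. On $[-R,R]$, the slope has mean at most 1 in modulus and total variation $O(R)$. Hence $H=O(R)$ on the convex hull of $J\cup\{0\}$.

Let $(a,b)$ be the component of $\{H>-\delta R^2/2\}$ containing 0. For large $R$ we have $J\subset(a,b)\subset(-R,R)$. The slopes are odd integers, so $H'(a+)\ge1$ and $H'(b-)\le-1$.

Let $\tilde H$ equal $H$ on $[a,b]$ and continue linearly with these two slopes. With $E'=E\cap(a,b)$ and $Z'=Z\cap(a,b)$, define

$$\psi(t)=e^{\tilde H(t)}\,\frac{\prod_{u\in E'}\operatorname{sign}(t-u)\,(1-e^{-2|t-u|})}{\prod_{z\in Z'}(1+e^{-2|t-z|})}. \tag{8}$$

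The function $\tilde H(t)$ is affine plus $\sum_{E'}|t-u|-\sum_{Z'}|t-z|$. So $\psi$ is an exponential times $\prod\sinh(t-u)/\prod\cosh(t-z)$. Writing $H'(a+)=2k+1$ and $s=e^{2t}$, we get

$$\psi(t)=\text{const}\cdot e^t\,\frac{s^k\prod_{u\in E'}(s-e^{2u})}{\prod_{z\in Z'}(s+e^{2z})}.$$

Here $k\ge0$, and $H'(b-)\le-1$ means that $k+|E'|<|Z'|$. By partial fractions, $\psi$ is a linear combination of the functions $\operatorname{sech}(t-z)$, $z\in Z'$. Therefore $\int\psi d=0$.

On the other hand, $\psi d$ has one sign on $(a,b)$. On $J$, each of the $O(R)$ factors in the quotient (8) has modulus between fixed positive constants. Hence $|\int_a^b\psi d|\ge e^{-O(R)}$. Since $|\psi|\le e^{\tilde H}$, the integral outside $(a,b)$ has modulus at most $2e^{-\delta R^2/2}$. For large $R$ this is a contradiction. ∎

In particular, $d*\operatorname{sech}$ is not identically zero for such $d$, since otherwise $Z$ could have any density.

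### 4.2. The Critical Rate

We start with necessity. Suppose that a continuous sampler distinguishes all signals with $\rho(x)\le\rho$. For a large integer $L$, set $K+1=\lfloor\rho LT\rfloor$. Stretch the signals of $X(q,K)$ to length $LT$ and repeat them periodically.

The resulting signals have at most $K+1$ transitions per period, so their rate of innovation is at most $\rho$. Their samples are $L$-periodic and consist of $NL$ continuous real quantities. Theorem 1 gives

$$NL\ge2K+2-\lceil(2K+3)/q\rceil.$$

Dividing by $LT$ and letting $L\to\infty$ gives $N/T\ge(2-2/q)\rho$.

For sufficiency, let $N\ge q-1$ and rescale time so that $T=1$. Use the filter bank (1) with

$$\varphi_{l,c}(t)=\int_0^1g_{l,c}(u)\operatorname{sech}(t-u)\,du. \tag{9}$$

Suppose that a signal $x$ with $\rho(x)<\infty$ has the same samples as a different mixture $p$. Put $d_c=x_c-p_c$ and $F_c=d_c*\operatorname{sech}$. Let $Q$ be the set of levels with $d_c\ne0$. Since $\sum_cd_c=0$, we have $|Q|\ge2$.

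For $c\in Q$, Lemma 2 applies to $d_c$ with the set $E_c$ of jumps of $x_c$. These sets satisfy

$$\sum_{c\in Q}n_{E_c}(r)\le2C_x[-r,r]\le(4\rho(x)+o(1))\,r. \tag{10}$$

Each $F_c$, $c\in Q$, is real analytic and not identically zero. It therefore has finitely many distinct zeros in a window $(n,n+1)$, say $z_c$ of them.

Equality of the samples at time $n$ says that the functions $u\mapsto F_c(n+u)$ satisfy (6). They have $b\le z_c+1$ for $c\in Q$, and they vanish for $c\notin Q$. By Proposition 1,

$$\sum_{c\in Q\setminus\{c_*\}}z_c\ge N-q+2\qquad\text{for every }c_*\in Q.$$

These inequalities remain true with $\min(z_c,N)$ in place of $z_c$. Summing them over $c_*$ gives

$$\sum_{c\in Q}\min(z_c,N)\ge\frac{|Q|}{|Q|-1}(N-q+2)\ge\frac q{q-1}(N-q+2).$$

Form $Z_c$ by keeping $\min(z_c,N)$ zeros of $F_c$ in each window. Then $n_{Z_c}(r)=O(r)$, and

$$\sum_{c\in Q}n_{Z_c}(r)\ge2\lfloor r\rfloor\,\frac q{q-1}(N-q+2). \tag{11}$$

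Adding the conclusions of Lemma 2 over $c\in Q$, and inserting (10) and (11), we find $N-q+2\le(2-2/q)\rho(x)$. Restoring $T$, we arrive at the main result.

**Theorem 3** *Let $q\ge2$ and $\rho>0$.*

*(a) A continuous sampler that distinguishes all $q$-level signals on $\mathbb R$ with rate of innovation at most $\rho$, or just the periodic ones, has*

$$\frac NT\ge\Big(2-\frac2q\Big)\rho.$$

*(b) For every $N\ge q-1$ and $T>0$, there is a filter bank (1) with smooth, exponentially decaying kernels such that each $q$-level signal satisfying*

$$\Big(2-\frac2q\Big)\rho(x)<\frac{N-q+2}{T}$$

*is the only mixture with its samples.*

*Consequently, every sampling rate above $(2-2/q)\rho$ is achieved by taking $N$ large, and no continuous sampler achieves a rate below it.*

For amplitude samplers, the same periodization applies with Proposition 2 in place of Theorem 1. Periodized Schwartz kernels are smooth, and periodized B-splines are smooth on a common subinterval. We get $NL\ge2K-2$, and so $N/T\ge2\rho$.

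Conversely, suppose that two distinct waveforms of rate at most $\rho$ have equal samples through the single kernel $\operatorname{sech}$. Apply Lemma 2 to their normalized difference, with $Z=T\mathbb Z$ and with $E$ a suitable subset of their transitions. Since $n_E(r)\le(4\rho+o(1))r$, it gives $1/T\le2\rho$. This proves

**Proposition 3** *Let $q\ge3$, and let an amplitude sampler have Schwartz or B-spline kernels. If it distinguishes all $q$-level signals with rate of innovation at most $\rho$, its sampling rate is at least $2\rho$. The same holds for all integrable kernels if three amplitudes are equally spaced. Every rate above $2\rho$ is achieved with the single kernel $\operatorname{sech}$.*

## 5. PERIODIC THREE-PHASE SIGNALS

Theorem 3 approaches the critical rate by using many channels. For three levels in the periodic setting of [1], one explicit complex kernel is enough. It uses aliasing deliberately.

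Let $w=e^{j2\pi/3}$. Let $x$ have period 1, values in $\{1,w,w^2\}$, and at most $K$ transitions per period. Fix an integer $n>2K/3$ and put $\varepsilon=9^{-n}$. Define a periodic kernel $\varphi$ by its Fourier coefficients

$$\Phi[m]=\begin{cases}2\varepsilon^{m},&0<m<n,\\ \varepsilon^{|m|},&-n<m\le0,\\ 0,&\text{otherwise.}\end{cases} \tag{12}$$

The samples are $(\varphi*x)(l/n)$, $0\le l<n$, with circular convolution.

Suppose that $x'=\sum_cw^cp_c$ has the same samples, where $p$ is a periodic mixture. Put $d_c=x_c-p_c$, where $x_c$ indicates the phase $w^c$. Let $D[m]$ and $D_c[m]$ be the Fourier coefficients of $x-x'$ and $d_c$. Set

$$P_m=\varepsilon^{|m|}D[m],\qquad\Lambda=\max_{|m|<n}|P_m|.$$

Taking the discrete Fourier transform of the samples gives

$$P_0=0,\qquad P_{-r'}=-2P_r,\qquad P_{-r}=-2P_{r'}\qquad(0<r<n,\ r'=n-r). \tag{13}$$

Since $\operatorname{Re}\big(w^{-c}(x-x')\big)=\frac32d_c$, we also have

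$$G_{c,m}:=3\varepsilon^{|m|}D_c[m]=w^{-c}P_m+w^c\,\overline{P_{-m}}. \tag{14}$$

In particular, $|G_{c,m}|\le2\Lambda$ for $|m|<n$.

Let $x_c$ have $2s_c$ jumps per period, at instants $t_i$. Then $\sum_cs_c\le K$, and $d_c(t)\prod_i\sin\pi(t-t_i)$ has one sign. With $z=e^{j2\pi t}$ and $z_i=e^{j2\pi t_i}$, the product of sines is a constant multiple of $z^{-s_c}\prod_i(z-z_i)$. Lemma 1 thus applies to $d\nu=z^{-s_c}d_c(t)\,dt$ with $b=2s_c+1$. As $d_c$ is real, it gives

$$|D_c[m]|\le3^{s_c+|m|}\max_{|i|\le s_c}|D_c[i]|. \tag{15}$$

For $s_c<|m|<n$, it follows that

$$|G_{c,m}|\le3^{2n-3}\varepsilon\cdot2\Lambda=\eta\Lambda,\qquad\eta=2/27.$$

Let $s\le s'$ be the two smallest of the three numbers $s_c$, so that $s+s'\le2K/3<n$. Using (14) for the first of the corresponding phases gives

$$\big||P_m|-|P_{-m}|\big|\le\eta\Lambda\qquad(s<|m|<n). \tag{16}$$

Using it for both, and noting that $|w^{2c}-w^{2c'}|=\sqrt3$ for distinct phases, gives

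$$|P_m|\le2\eta\Lambda\qquad(s'<|m|<n). \tag{17}$$

Now consider a pair $r,r'$ in (13).

- If one of them exceeds $s'$, then (17) and (13) bound all four of $|P_{\pm r}|,|P_{\pm r'}|$ by $4\eta\Lambda$.
- Otherwise both are at least $n-s'>s$. Then (13) and (16) give $2|P_{r'}|\le|P_r|+\eta\Lambda$ and $2|P_r|\le|P_{r'}|+\eta\Lambda$. So $|P_r|,|P_{r'}|\le\eta\Lambda$, and all four values are at most $2\eta\Lambda$.

Hence $\Lambda\le4\eta\Lambda$, which forces $\Lambda=0$. Since $s,s'<n$, inequality (15) shows that two of the $d_c$ vanish, and therefore so does the third.

For the converse, the periodic class contains $X(3,K-1)$. By Theorem 1, $n$ continuous complex samples that distinguish its signals satisfy $2n\ge2K-1-\lfloor2K/3\rfloor$. This implies $n\ge\lfloor2K/3\rfloor$. Together, the two arguments give

**Theorem 4** *Let $K\ge1$. A periodic signal with values in $\{1,w,w^2\}$ and at most $K$ transitions per period is determined by $n=\lfloor2K/3\rfloor+1$ uniform complex samples taken with the kernel (12). Uniqueness holds among all measurable signals of the same period with values in the triangle spanned by the three phases. No continuous sampler distinguishes all these three-phase signals with fewer than $\lfloor2K/3\rfloor$ complex samples.*

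For comparison, when $K$ is even, a lowpass scheme must keep the $K+1$ coefficients with $|m|\le K/2$. Indeed, all shifts of a square wave with $K$ transitions agree at lower frequencies.

## 6. CONCLUSION

Sampling at the rate of innovation, shown for bilevel signals in [1], does not extend to any larger alphabet if the sampler is continuous and every signal must be recovered. The critical rate for $q$ levels is $(2-2/q)\rho$, and linear filtering of the level indicators approaches it. For three levels it is $4\rho/3$, whereas filtering a real three-level waveform with the usual kernels requires $2\rho$.

Our kernels were designed for uniqueness and can be badly conditioned, so we make no claim about noise. We also leave open the one-sample gaps in the finite length and periodic results, and the behavior at exactly the critical rate.
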